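# Support Vectors Consume the Bandwidth: Non-Uniform Gradient Compression for FL on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-aware gradient compression divides the uplink budget of Federated Learning (FL) according to the workers' data volumes. This work asks what such a division does once the model separates the training data. We study error-feedback SGD with a constant stepsize and arbitrary worker-specific compression levels. For smooth semialgebraic networks that are homogeneous of degree $h$, the iterates converge in direction to a KKT point of the max-margin problem, and the division can decide which one. With fixed hard thresholds, $T$ iterations cost only $\Theta((\ln T)^{1/h})$ transmitted entries, and every worker without a support vector eventually falls silent. For linear models, the limit is the hard-margin SVM under every stepsize and division, and we determine traffic and compression error up to constants that depend only on the support vectors. The best thresholds are then inversely proportional to the data volumes, while the two-thirds power law loses the cube root of the skew ratio.

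**Index Terms:** Federated Learning, Error Feedback, Hard Threshold, Implicit Bias

## I. Introduction

Mobile devices in FL upload over slow, metered links, so they often send only large gradient entries and keep the rest in an error memory. Lu et al. [1] observed that workers of different sizes should not be compressed equally. Their rule DAGC-A gives a worker with data share $p_i$ the threshold $\lambda_i\propto p_i^{-2/3}$. It minimizes a bound on the training loss when every worker's traffic is modeled as the same multiple of $1/\lambda_i$.

Classifiers, however, often fit their training data. The logistic loss then has no minimizer, and a loss bound does not say which separating classifier is learned. All local gradients also vanish, so the traffic model must be derived again. This raises a question: *on separable data, does the division of the budget change the classifier, and which workers actually use the bandwidth?*

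The main difficulty is that a fixed threshold leaves a constant error in the model $x$ while the gradients tend to zero. In a network of degree $h$, this error moves the logits by order $\|x\|^{h-1}$. The descent property behind the usual margin analyses [10]–[12] is therefore unavailable. We replace it with an argument that tolerates any bounded error.

Our contributions are as follows.

- We prove directional convergence of non-uniformly compressed SGD on smooth homogeneous networks. To our knowledge, convergence of the whole sequence of directions is new for constant-stepsize minibatch SGD on such networks even without compression.
- We bound each worker's traffic from both sides by the KKT multipliers of its support vectors.
- For linear models, fixed thresholds give loss $O(\ln^2T/T)$ with $O(\ln T)$ entries in total. The general bounds for absolute compressors [1]–[3] have a compression term of order $T^{-2/3}$.
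- For linear models, the key factor is $\max p_i\lambda_i/\min p_i\lambda_i$ over the workers holding support vectors. It is minimized by $\lambda_i\propto1/p_i$.

## II. Preliminaries

**The optimization problem:** The $N$ samples are partitioned into sets $\mathcal D_1,\dots,\mathcal D_n$, and $p_i=|\mathcal D_i|/N$. For $x\in\mathbb R^d$, let $q_j(x)$ be the model's output on sample $j$ times its label $\pm1$. The objective is
$$f=\sum_i p_if_i,\qquad f_i(x)=\frac1{|\mathcal D_i|}\sum_{j\in\mathcal D_i}\ln\big(1+e^{-q_j(x)}\big).$$

**Non-uniform D-EF-SGD [1]:** Worker $i$ computes a gradient $g_t^i$ of $f_i$ at $x_t$ on a fresh uniform minibatch of any fixed size. With $e_0^i=0$ and stepsize $\gamma>0$,
$$\hat\Delta_t^i=\mathbf C_i(e_t^i+g_t^i),\qquad e_{t+1}^i=e_t^i+g_t^i-\hat\Delta_t^i,\qquad x_{t+1}=x_t-\gamma\sum_ip_i\hat\Delta_t^i .$$

**Gradient compression:** Two kinds of workers may be mixed.

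- A *threshold worker* sends the entries of magnitude at least $\lambda_i>0$. We call $\tau_i=\gamma p_i\lambda_i$ its *quantum*, and write $K_i(T)$ for the number of entries it sends in the first $T$ iterations.
- A *Top-$k$ worker* sends its $\delta_id$ entries of largest magnitude. The case $\delta_i=1$ is no compression.

**The max-margin problem:** A vector $w$ is a KKT point of
$$\min\tfrac12\|w\|^2\quad\text{subject to}\quad q_j(w)\ge1\ \text{ for all }j \tag{1}$$
if it is feasible and $w=\sum_j\alpha_j\nabla q_j(w)$, where $\alpha_j\ge0$, and $\alpha_j=0$ whenever $q_j(w)>1$. The samples with $q_j(w)=1$ are its *support vectors*.

## III. Motivating Example

Consider the depth-three diagonal network $a\mapsto a_1x_1^3+a_2x_2^3$, where subscripts denote coordinates. Worker 1 holds the positive sample $(2,1)$ and worker 2 holds the positive sample $(1,2)$. Training starts at $(1,1)$ with $\gamma=1$.

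**Proposition 1.** *The direction of the iterates tends to $(1,0)$ if $(\lambda_1,\lambda_2)=(40,80)$, and to $(0,1)$ if $(\lambda_1,\lambda_2)=(80,40)$. With equal thresholds or no compression, it stays at $(1,1)/\sqrt2$.*

The first two allocations have the same budget $\sum_i1/\lambda_i$, yet their classifiers use disjoint features. The next section explains what such limits have in common.

## IV. Theoretical Analysis within Homogeneous Networks

### A. Assumptions

**Assumption 1** (Homogeneity). For some $h\ge1$, every $q_j$ satisfies $q_j(rx)=r^hq_j(x)$ for $r>0$.

**Assumption 2** (Regularity). Every $q_j$ is semialgebraic and has a locally Lipschitz gradient.

These cover linear models, deep linear networks, and bias-free networks with monomial or squared-ReLU activations.

Let $\bar q(x)=\min_jq_j(x)/\|x\|^h$ be the normalized margin. A run *separates the data* if, along some subsequence, $\|x_t\|\to\infty$, $\bar q(x_t)$ stays above a positive number, and the memories stay bounded. The last condition is automatic for threshold workers. Some such hypothesis is necessary, since a network need not fit its data.

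### B. Convergence and traffic of non-uniform D-EF-SGD

**Theorem 1** (Limit and traffic). *Under Assumptions 1 and 2, fix any stepsize, thresholds and ratios. Almost surely on the event that the run separates the data, the following hold.*

*(a) $x_T/(\ln T)^{1/h}$ converges to a KKT point $w$ of (1).*

*(b) A threshold worker that holds no support vector of $w$ sends finitely many entries.*

*(c) Every threshold worker has $K_i(T)=O((\ln T)^{1/h})$. If all workers use thresholds, then $\sum_iK_i(T)=\Theta((\ln T)^{1/h})$.*

*(d) If the multipliers of $w$ are unique, every threshold worker satisfies*
$$\Big\|\sum_{j\in\mathcal D_i}\alpha_j\nabla q_j(w)\Big\|_1-o(1)\ \le\ \frac{\tau_iK_i(T)}{(\ln T)^{1/h}}\ \le\ \sum_{j\in\mathcal D_i}\alpha_j\|\nabla q_j(w)\|_1+o(1). \tag{2}$$

*Moreover, given $\rho,B_0>0$, there are $c,C>0$ such that the following holds for all large $R$. If $\bar q(x_t)\ge\rho$, $\|x_t\|\ge R$ and $\max_i\|e^i_t\|\le B_0$ at a stopping time, then (a)–(d) hold with conditional probability at least $1-Ce^{-cR}$.*

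**Remark 1.** The two sides of (2) agree for a worker with one support vector. Both are proportional to $1/\lambda_i$, as in the conversion rule of [1, Theorem 8]. The coefficient, however, varies between workers and can be zero for the largest one.

**Remark 2.** ReLU networks violate Assumption 2, and we do not prove (a) for them. Appendix C shows that the $O((\ln T)^{1/h})$ traffic bound survives if all workers use thresholds, $\|x_t\|\to\infty$ and $\liminf\bar q(x_t)>0$.

## V. Theoretical Analysis within the Linear Model

Now let $q_j(x)=\langle a_j,x\rangle$ with $\|a_j\|\le1$ and $\|a_j\|_1\le\chi$, and let $x_0=0$. Assume that (1) is feasible. Its only KKT point $w$ is the hard-margin SVM.

### A. Convergence rate for every stepsize

**Theorem 2** (Finite-time loss and traffic). *Put*
$$b=\sum_{i\text{ threshold}}\chi\tau_i+\sum_{i\text{ Top-}k}\frac{2\gamma p_i}{\delta_i},\qquad \Lambda_T=2\ln(1+\gamma T)+2b+\gamma+2 .$$
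*For all $\gamma>0$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb Ef(x_t)\le\frac{\|w\|^2\Lambda_T^2}{2\gamma T},\qquad\text{and, on every run,}\qquad \sum_{i\text{ threshold}}\tau_iK_i(T)\le\chi\|w\|^2\Lambda_T .$$
*The run separates the data almost surely. Hence $x_T/\ln T\to w$ under every allocation.*

### B. The compression error

Assume that the support vectors $a_j$, $j\in\mathcal S$, are linearly independent and have $\alpha_j>0$. This holds for almost every separable dataset [6]. Let $I$ be the set of threshold workers holding a support vector, so that $|I|\le|\mathcal S|\le d$. Let $\tau_{\max}$ and $\tau_{\min}$ be the extreme quanta in $I$, with $\tau_{\max}=0$ if $I$ is empty. Define
$$y_{t,j}=\langle a_j,x_t\rangle-\ln\frac{\gamma t}{N\alpha_j},\qquad \mathrm{Err}=\limsup_{t\to\infty}\max_{j\in\mathcal S}|y_{t,j}| .$$
Below, $\asymp$ hides positive constants that depend only on the support vectors. They do not depend on $n$, $N$, $\gamma$, the volumes or the thresholds.

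**Theorem 3** (Exact order of the error). *Almost surely, $\mathrm{Err}\asymp\tau_{\max}$. If $\tau_{\max}$ is small enough, then every $i\in I$ for which $w_i=\sum_{j\in\mathcal D_i}\alpha_ja_j$ has no zero entry satisfies*
$$K_i(T)\sim\frac{\|w_i\|_1}{\gamma p_i\lambda_i}\ln T .$$

Uncompressed SGD has $\mathrm{Err}=0$. Thus $\mathrm{Err}$ is the lasting gap between the compressed and uncompressed logits of the support vectors. Top-$k$ workers contribute nothing to it. Neither do silent workers, although their memories are never delivered.

### C. The optimal thresholds

Suppose that all workers use thresholds, and let $\mathrm{Tr}=\limsup_T\sum_iK_i(T)/\ln T$.

**Theorem 4** (Key factor). *Almost surely,*
$$\mathrm{Err}\cdot\mathrm{Tr}\ \asymp\ \frac{\max_{i\in I}p_i\lambda_i}{\min_{i\in I}p_i\lambda_i}.$$

With the skew ratio $\mathrm{SR}=\max_{I}p_i/\min_{I}p_i$, the rules compare as follows.

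| Rule | Threshold $\lambda_i$ | Order of the error at equal traffic |
|---|---|---|
| Uniform | constant | $\mathrm{SR}$ |
| DAGC-A [1] | $\propto p_i^{-2/3}$ | $\mathrm{SR}^{1/3}$ |
| Equal quanta | $\propto p_i^{-1}$ | $1$ |

Equal quanta are therefore order-optimal wherever the support vectors lie. To implement the rule, each worker compares the entries of $|\mathcal D_i|(e_t^i+g_t^i)$ with one common number. It needs neither the support vectors nor the other workers' volumes.

**Remark 3.** Adding non-support samples can make $\mathrm{SR}$ arbitrarily large without changing the constants. The constants do matter when support vectors are numerous. The comparison concerns late training on separable data, and it makes no claim about DAGC-A when local gradients persist.

## VI. Related Works

**Absolute compression:** The works [2], [3] analyze hard thresholds with error feedback, [1] makes them worker-specific, and [4] adapts them to the stepsize. They bound losses or gradient norms and do not identify the classifier. The closest result on implicit bias is [5], which shows that error feedback approaches the minimum-norm solution in overparameterized least squares. We use the standard virtual sequence, as these works do.

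**Implicit bias of linear models:** The work [6] proves $x_t=w\ln t+O(1)$ for gradient descent on generic data and identifies the offset used in $y_{t,j}$. It is extended to SGD in [7] and to arbitrary stepsizes in [8]. Theorem 2 adapts Novikoff's perceptron argument and the large-stepsize analysis of [9].

**Implicit bias of networks:** The work [10] shows that limit directions of gradient descent are KKT directions. Convergence of the direction is proved for gradient flow in [11] and for full-batch gradient descent in [12]. For SGD, [13] views the normalized iterates as a subgradient method for the margin and proves that their limit points are critical, including for ReLU networks. We borrow that viewpoint and combine it with the Moreau-envelope potential of [14] and the Łojasiewicz inequality of [15]. Convergence of exact subgradient sequences is studied by other means in [16].

## VII. Conclusion

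On separable data, the long-run traffic of hard-threshold FL comes only from workers that hold support vectors. The allocation cannot change a linear classifier, while in a deep network it can select among KKT points. For linear models, data volume should be used to equalize the quanta $\gamma p_i\lambda_i$. These results are theoretical and have not been tested experimentally. Directional convergence under compression for ReLU networks remains open.

## Appendix

### A. Basic identities and proof of Proposition 1

Let $\mu_{t,j}=\gamma/\big(N(1+e^{q_j(x_t)})\big)$ and $U_t^i=-\gamma p_i\sum_{k<t}g_k^i$. Then
$$U^i_{t+1}-U^i_t=\sum_{j\in\mathcal D_i}\omega_{t,j}\mu_{t,j}\nabla q_j(x_t),$$
where the sampling weights $\omega_{t,j}\ge0$ have conditional mean one and sum to $|\mathcal D_i|$ over $\mathcal D_i$. The virtual sequence $\tilde x_t=x_0+\sum_iU_t^i$ satisfies
$$x_t=\tilde x_t+\gamma\sum_ip_ie_t^i. \tag{3}$$
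A threshold worker has $\gamma p_i\|e_t^i\|_\infty<\tau_i$. A Top-$k$ worker has $\|e^i_{t+1}\|\le(1-\delta_i/2)\|e_t^i\|+\|g_t^i\|$. Its memory therefore keeps any bound $B_0\ge2/\delta_i$ while $\|g_t^i\|\le1$, and tends to zero if $g_t^i\to0$.

**Lemma 1.** *A threshold worker satisfies $\tau_iK_i(T)\le\sum_{t<T}\|U_{t+1}^i-U_t^i\|_1$. If $g_t^i\to0$, then for each $\varepsilon>0$ also $\|U_T^i\|_1\le(\tau_i+\varepsilon)K_i(T)+O(1)$.*

*Proof.* Each sent entry removes at least $\lambda_i$ from the $\ell_1$ norm of the memory, which gives the first bound. Each has magnitude at most $\lambda_i+\|g^i_t\|_\infty$ and the memory is bounded, which gives the second. ∎

*Proof of Proposition 1.* By symmetry, it suffices to treat $(\tau_1,\tau_2)=(20,40)$. Write $x_t=(X_t,X'_t)$. All increments of $U^i$ are positive, so $X_t,X_t'\ge1$. Each entry of an increment is then at most $\max_{r\ge1}3r^2e^{-r^3-1}<1/2$.

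Until the first message, $U^1=(U,U/2)$ and $U^2=(U/2,U)$ for a scalar $U$. That message is worker 1's first coordinate, sent when $20\le U<21$. Afterwards $X_t\ge20$.

Let $(Z_t,Z_t')=U_t^1+U_t^2$. By (3), $X_t\ge1+Z_t-60\ge Z_{t+1}-60$. While $X'_t=1$, we have $Z'_{t+1}-Z'_t\le2(Z_{t+1}-Z_t)/X_t^2$. The total later growth of $Z'$ is thus at most
$$2\int_0^\infty\max(20,z-60)^{-2}\,dz=\tfrac12 .$$
Neither worker ever reaches its quantum in the second coordinate, so $X_t'=1$ forever. Finally $X_t\to\infty$, since otherwise the increments of $Z_t$ would be bounded below. ∎

### B. Gradient descent with bounded errors

**Lemma 2.** *Given $\rho,B>0$, there are $R_0,c,C>0$ with the following property. Suppose that $\|z_0\|\ge R_0$, $\bar q(z_0)\ge\rho$, and*
$$z_{t+1}=z_t-\gamma\nabla f(x_t),\qquad\|x_t-z_t\|\le B\qquad(t<T^*\le\infty).$$
*Put $r_t=\|z_t\|$, $u_t=z_t/r_t$ and $\eta_t=\|x_t\|^{h-1}\sum_j\mu_{t,j}$. Then for $t<T^*$,*
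$$\bar q(u_t)\ge\rho/2,\qquad c\eta_t\le r_{t+1}-r_t\le C\eta_t,\qquad\eta_t\le e^{-cr_t}. \tag{4}$$
*If $T^*=\infty$, then $r_t\to\infty$ and $u_t$ converges.*

*Proof.* Constants may depend on the $q_j$, $\gamma$, $\rho$ and $B$, and $R_0$ is chosen last. Let $L_0$ and $L_1$ be Lipschitz constants of all $q_j$ and all $\nabla q_j$ on the unit ball. Set $\kappa=\max(L_1,L_0^2/\rho)$.

**Step 1: one iteration.** Suppose that $\bar q(u_t)\ge\rho/2$ and $r_t\ge R_0$. The vector $\hat x_t=x_t/\|x_t\|$ is within $2B/r_t$ of $u_t$, so $\bar q(\hat x_t)\ge\rho/4$. This gives $\eta_t\le e^{-cr_t}$.

With $\pi_{t,j}=\mu_{t,j}/\sum_l\mu_{t,l}$, homogeneity yields
$$z_{t+1}-z_t=\eta_t\Big(\sum_j\pi_{t,j}\nabla q_j(u_t)+O(1/r_t)\Big).$$
Euler's identity $\langle u,\nabla q_j(u)\rangle=hq_j(u)$ now gives the bounds on $r_{t+1}-r_t$ in (4).

Put $s_t=\eta_t/r_t\le1/r_t$ and $\nabla^\circ q_j(u)=\nabla q_j(u)-hq_j(u)u$. Normalizing the update gives
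$$u_{t+1}=u_t+s_t\sum_j\pi_{t,j}\nabla^\circ q_j(u_t)+O(s_t/r_t). \tag{5}$$
Since all $q_j(x_t)\ge0$,
$$\pi_{t,j}\le2\exp\big(\min_lq_l(x_t)-q_j(x_t)\big). \tag{6}$$
Hence $\sum_j\pi_{t,j}q_j(x_t)\le\min_lq_l(x_t)+N$, and so $\sum_j\pi_{t,j}q_j(u_t)\le\bar q(u_t)+C/r_t$.

For a unit vector $v$, smoothness and $\langle u_t,v-u_t\rangle\le0$ give
$$q_j(v)\le q_j(u_t)+\langle\nabla^\circ q_j(u_t),v-u_t\rangle+\tfrac\kappa2\|v-u_t\|^2 .$$
Averaging with the weights $\pi_{t,j}$ and using (5), we obtain for every unit $v$
$$\|u_{t+1}-v\|^2\le\|u_t-v\|^2-2s_t\Big[\bar q(v)-\bar q(u_t)-\tfrac\kappa2\|u_t-v\|^2\Big]+\frac{Cs_t}{r_t}. \tag{7}$$

**Step 2: a monotone potential.** For unit $u$, let
$$G(u)=\max_{\|v\|=1}\{\bar q(v)-\kappa\|v-u\|^2\}.$$
Then $0\le G-\bar q\le L_0^2/(4\kappa)\le\rho/4$. Let $v_t$ attain $G(u_t)$ and put $D_t=\|v_t-u_t\|$. As $\bar q(v_t)-\bar q(u_t)\ge\kappa D_t^2$, inequality (7) gives
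$$G(u_{t+1})\ge G(u_t)+\kappa^2s_tD_t^2-Cs_t/r_t .$$
Also $1/r_t-1/r_{t+1}\ge cs_t/r_t$. For a large constant $C_1$, the potential $V_t=G(u_t)-C_1/r_t$ therefore satisfies
$$V_{t+1}-V_t\ge cs_t\psi_t^2,\qquad\psi_t:=D_t+r_t^{-1/2}. \tag{8}$$
Inductively, $\bar q(u_{t+1})\ge V_0-\rho/4\ge\rho/2$ once $R_0\ge4C_1/\rho$. This proves (4).

From now on let $T^*=\infty$. If $r_t$ were bounded, $\eta_t$ would be bounded below, contradicting (4). So $r_t\to\infty$, and $\sum_ts_t=\infty$ because $\ln(r_{t+1}/r_t)\le Cs_t$. The bounded sequence $V_t$ increases strictly to a limit $G_\infty$, and $G(u_t)\to G_\infty$.

**Step 3: summability.** We use [15, Theorem 3.1]. If a semialgebraic function $\phi$ has closed domain and is continuous on it, then near each critical point $v^*$ there are $\theta<1$ and $C$ with
$$|\phi(v)-\phi(v^*)|^\theta\le C\|\xi\|\quad\text{for every limiting subgradient }\xi\text{ at }v .$$
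Near a noncritical point this holds trivially.

Take $\phi=-\bar q$ on the unit sphere and $+\infty$ elsewhere, and cover the compact set $\{\phi=-G_\infty\}$ by finitely many such neighborhoods. We obtain $\varepsilon>0$ and $\theta\in[\frac12,1)$ such that $|\bar q(v)-G_\infty|^\theta\le C\|\xi\|$ whenever $|\bar q(v)-G_\infty|<\varepsilon$.

By optimality, $2\kappa(u_t-v_t)$ is a subgradient of $\phi$ at $v_t$. For large $t$ with $\kappa D_t^2<\varepsilon/2$, it follows that
$$|G(u_t)-G_\infty|^\theta\le|\bar q(v_t)-G_\infty|^\theta+(\kappa D_t^2)^\theta\le CD_t .$$
The outer inequality is trivial if $\kappa D_t^2\ge\varepsilon/2$. Thus $Y_t=G_\infty-V_t>0$ satisfies $Y_t^\theta\le C\psi_t$ for large $t$. Concavity and (8) give
$$Y_t^{1-\theta}-Y_{t+1}^{1-\theta}\ge(1-\theta)Y_t^{-\theta}(Y_t-Y_{t+1})\ge cs_t\psi_t .$$
Therefore $\sum_ts_t\psi_t<\infty$.

**Step 4: convergence.** The path $u_t$ may have infinite length, so we bound its displacement over blocks. Fix $m$. Optimality of $v_m$ gives
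$$\bar q(v_m)-\bar q(u_t)\ge-\kappa\|u_t-u_m\|^2\ge-2\kappa\|u_t-v_m\|^2-2\kappa D_m^2 .$$
For $t\ge m$, inequality (7) then becomes
$$\|u_{t+1}-v_m\|^2\le(1+5\kappa s_t)\|u_t-v_m\|^2+Cs_t\psi_m^2 .$$
By Grönwall's inequality, $\|u_t-u_m\|\le C\psi_m$ whenever $s_m+\dots+s_{t-1}\le4$.

Split time into consecutive blocks on each of which $\sum s_t\in[1,2]$. Let $m_k$ minimize $\psi$ on block $k$. Then $\sum_k\psi_{m_k}\le\sum_ts_t\psi_t<\infty$, and $\|u_t-u_{m_k}\|\le C\psi_{m_k}$ for $m_k\le t\le m_{k+1}$. Hence $u_t$ is a Cauchy sequence. ∎

### C. Proof of Theorem 1 and Remark 2

**Sampling noise is a bounded error.** Start the clock at the stopping time in the theorem. Enlarge $B_0$ so that it exceeds every $2/\delta_i$ and $\sqrt d\,\lambda_i$. Set $z_0=x_0$, $z_{t+1}=z_t-\gamma\nabla f(x_t)$, and
$$M_t=\sum_{k<t}\sum_j(\omega_{k,j}-1)\mu_{k,j}\nabla q_j(x_k).$$
Then $x_t=z_t+M_t+\gamma\sum_ip_i(e^i_t-e^i_0)$. Let $T^*$ be the first time that $\|M_t\|>1$, and put $B=1+2\gamma B_0$.

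For large $R$, Lemma 2 applies up to $T^*$ by induction. Indeed, memories bounded by $B_0$ give $\|x_t-z_t\|\le B$. Then (4) gives $\|g_t^i\|\le C\eta_t\le1$, which preserves the memory bound. By (4) again,
$$\sum_{t<T^*}\eta_t^2\le C\sum_{t<T^*}(r_{t+1}-r_t)e^{-cr_t}\le Ce^{-cR}.$$
The martingale $M_t$ has increments of norm at most $C\eta_t$. Doob's inequality gives $\Pr(T^*<\infty)\le Ce^{-cR}$.

A run that separates the data reaches such a stopping time for every $R$, with some fixed rational $\rho$ and $B_0$. Letting $R\to\infty$, it suffices to prove (a)–(d) almost surely on $\{T^*=\infty\}$. On this event $\hat x_t\to u$ with $\rho_\infty:=\bar q(u)>0$.

**Growth.** By (4), $r_{t+1}-r_t=\exp(-(\rho_\infty+o(1))r_t^h)$. The time spent with $r_t\in[m,m+1)$ is therefore $\exp((\rho_\infty+o(1))m^h)$, so $\ln T\sim\rho_\infty r_T^h$. Hence
$$x_T/(\ln T)^{1/h}\to w:=\rho_\infty^{-1/h}u,\qquad\min_jq_j(w)=1 .$$

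**Multipliers.** Define
$$A_j(T)=\sum_{t<T}\eta_t\pi_{t,j},\qquad\hat A_j(T)=\sum_{t<T}\omega_{t,j}\eta_t\pi_{t,j}.$$
The martingale $\hat A_j-A_j$ converges almost surely on our event, because $\sum_t\eta_t^2<\infty$ there. By (4), $A_j(T)=O(r_T)$.

If $j$ is not a support vector, (6) gives $\pi_{t,j}\le e^{-cr_t}$ for some $c>0$ and all large $t$. Then $A_j$ and $\hat A_j$ are bounded, and Lemma 1 proves (b).

Put $\alpha_j(T)=\|w\|^{1-h}A_j(T)/(\ln T)^{1/h}$, a bounded nonnegative sequence. Since $\nabla q_j(\hat x_t)\to\|w\|^{1-h}\nabla q_j(w)$,
$$\frac{U_T^i}{(\ln T)^{1/h}}=\sum_{j\in\mathcal D_i}\alpha_j(T)\nabla q_j(w)+o(1),$$
$$\frac{\sum_{t<T}\|U^i_{t+1}-U^i_t\|_1}{(\ln T)^{1/h}}\le\sum_{j\in\mathcal D_i}\alpha_j(T)\|\nabla q_j(w)\|_1+o(1).$$
Sum the first relation over $i$ and use (3). Every limit point of $\alpha(T)$ is then a multiplier vector for $w$, which proves (a). Lemma 1, these two relations and $w\ne0$ give (c). If the multipliers are unique, then $\alpha(T)\to\alpha$, which gives (d). ∎

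*Proof of Remark 2.* Backpropagated gradients of bias-free ReLU networks satisfy Euler's identity and have norm $O(\|x\|^{h-1})$. Let $\hat\eta_t=\|x_t\|^{h-1}\sum_j\omega_{t,j}\mu_{t,j}$. As $x_t-\tilde x_t$ is bounded, for large $t$
$$c\hat\eta_t\le\|\tilde x_{t+1}\|-\|\tilde x_t\|\le C\hat\eta_t\le e^{-c\|\tilde x_t\|^h}.$$
So $\sum_{t<T}\hat\eta_t=O(\|\tilde x_T\|)=O((\ln T)^{1/h})$, and Lemma 1 applies. ∎

### D. Proof of Theorem 2

Here $\|g_t^i\|\le1$, so (3) gives $|\langle a_j,x_t-\tilde x_t\rangle|\le b$. Let $\hat\eta_t=\sum_j\omega_{t,j}\mu_{t,j}\le\gamma$ and $S_T=\sum_{t<T}\hat\eta_t$. For any vector $v$,
$$\|\tilde x_{t+1}-v\|^2\le\|\tilde x_t-v\|^2+2\sum_j\omega_{t,j}\mu_{t,j}\langle a_j,x_t-v\rangle+(2b+\gamma)\hat\eta_t. \tag{9}$$

Let $\Theta=\ln(1+\gamma T)$. For all real $q$ we have $(q-\Theta)/(1+e^q)\le e^{-\Theta}$. Summing (9) with $v=0$ therefore gives $\|\tilde x_T\|^2\le(\Lambda_T-2)S_T+2$. On the other hand, $\langle w,\tilde x_T\rangle\ge S_T$. If $S_T\ge1$, these imply
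$$S_T\le\|w\|^2\Lambda_T,$$
and this is trivial otherwise because $\|w\|\ge1$. Lemma 1 gives $\sum_i\tau_iK_i(T)\le\chi S_T$, the traffic bound.

Next take $v=\Theta w$, for which $f(v)\le e^{-\Theta}$. Taking expectations in (9) and using convexity,
$$2\gamma\sum_{t<T}\mathbb Ef(x_t)\le\Theta^2\|w\|^2+2+(2b+\gamma)\|w\|^2\Lambda_T\le\|w\|^2\Lambda_T^2 .$$

Finally, $\mathbb E\sum_{t<T}\eta_t=\mathbb ES_T=O(\ln T)$, so $\mathbb E\min_{T\le t<2T}\sqrt t\,\eta_t\to0$. By Fatou's lemma, almost surely $\eta_t\le t^{-1/2}$ infinitely often. At these times $\min_jq_j(x_t)\ge\frac12\ln t-O(1)$, while $\|x_t\|\le S_t+O(1)=O(\ln t)$. The memories are bounded, so the run separates the data. ∎

### E. Proof of Theorems 3 and 4

In this part $j$ ranges over $\mathcal S$, and named constants depend only on the support vectors. Put $\bar\alpha=\sum_j\alpha_j$ and $\pi^*=\alpha/\bar\alpha$. Redefine $\eta_t=\sum_j\mu_{t,j}$ and $\pi_{t,j}=\mu_{t,j}/\eta_t$ using only $\mathcal S$.

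**Upper bound.** By Appendix C, the sampling noise, the contributions of non-support samples and the memories of workers outside $I$ all converge. So for some random vector $\xi$,
$$x_t=\xi+\sum_jA_j(t)a_j+\gamma\sum_{i\in I}p_ie_t^i+o(1).$$
Choose $\xi'$ in the span of the support vectors with $\langle a_j,\xi'\rangle=\langle a_j,\xi\rangle-\ln(\gamma/(N\alpha_j))$. Decompose $\xi'+\sum_jA_j(t)a_j=m_tw+v_t$ with $v_t\perp w$. Fix any $\beta>|\mathcal S|\sqrt d\,\tau_{\max}$. For large $t$,
$$\mu_{t,j}=\alpha_j\exp\big(-m_t-\langle a_j,v_t\rangle-\varepsilon_{t,j}\big),\qquad|\varepsilon_{t,j}|\le\beta. \tag{10}$$
Since $\langle a_j,w\rangle=1$,
$$m_{t+1}-m_t=\eta_t/\bar\alpha,\qquad v_{t+1}-v_t=\eta_t\sum_j(\pi_{t,j}-\pi_j^*)a_j .$$

Let $\zeta_j=\ln(\pi_j^*/\pi_{t,j})$ and $Z=\max_j|\zeta_j|$. By (10), $\zeta_j-\langle a_j,v_t\rangle-\varepsilon_{t,j}$ does not depend on $j$. We have $\zeta(1-e^{-\zeta})\ge\frac12|\zeta|\min(1,|\zeta|)$ for all real $\zeta$, and $\|\pi_t-\pi^*\|_1\le2\min(1,Z)$. Therefore
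$$\sum_j(\pi_{t,j}-\pi_j^*)\langle a_j,v_t\rangle\le-\min(1,Z)\big(\tfrac12\pi^*_{\min}Z-2\beta\big). \tag{11}$$

The quantity $\max_j\langle a_j,v\rangle-\min_j\langle a_j,v\rangle$ is a norm on the part of the span orthogonal to $w$. Hence $\|v_t\|\le C(Z+\beta)$. For a large constant $C'$, the condition $\|v_t\|\ge C'\beta$ thus forces $Z\ge8\beta/\pi^*_{\min}$, and (11) gives
$$\|v_{t+1}\|^2\le\|v_t\|^2-4\beta\min(1,\beta)\eta_t+4\eta_t^2 .$$
As $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we conclude that $\limsup\|v_t\|\le C'\beta$.

By (10), $e^{m_{t+1}}-e^{m_t}$ eventually lies in $[e^{-C\beta},e^{C\beta}]$, so $\limsup|m_t-\ln t|\le C\beta$. Finally,
$$y_{t,j}=m_t-\ln t+\langle a_j,v_t\rangle+\varepsilon_{t,j}+o(1).$$
Letting $\beta$ decrease to $|\mathcal S|\sqrt d\,\tau_{\max}$ gives $\mathrm{Err}\le C\tau_{\max}$.

**Lower bound.** Let $I\neq\emptyset$, $c_1=\alpha_{\min}/(2\sqrt d\,\bar\alpha)$ and $\varepsilon=c_1/(2|\mathcal S|\|w\|_1)<1$. Sort the quanta of $I$ in decreasing order, and cut the list at the first consecutive ratio below $\varepsilon$, if there is one. The top group $J$ has smallest quantum $\tau_*\ge\varepsilon^{|\mathcal S|}\tau_{\max}$. The remaining quanta are below $\varepsilon\tau_*$.

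By (2), the group $J$ transmits in at most $(\sqrt d\,\bar\alpha+o(1))\ln T/\tau_*$ of the first $T$ iterations. Its total contribution to $\langle w,x_T\rangle$ is
$$\sum_{i\in J}\langle w,U^i_T\rangle+O(1)\ge(\alpha_{\min}-o(1))\ln T .$$
So infinitely often it contributes at least $c_1\tau_*$ in a single iteration. The other workers change this by at most $|\mathcal S|\|w\|_1\varepsilon\tau_*+o(1)=c_1\tau_*/2+o(1)$. At these iterations,
$$\tfrac12c_1\tau_*-o(1)\le\langle w,x_{t+1}-x_t\rangle=\sum_j\alpha_j(y_{t+1,j}-y_{t,j})+o(1)\le2\bar\alpha\,\mathrm{Err}+o(1).$$
Hence $\mathrm{Err}\ge c\,\tau_{\max}$.

**Exact traffic.** We have $t\mu_{t,j}=\alpha_je^{-y_{t,j}}(1+o(1))$. For small $\tau_{\max}$, each coordinate of $\sum_{j\in\mathcal D_i\cap\mathcal S}\mu_{t,j}a_j$ therefore eventually has the same sign as in $w_i$. Each coordinate of $U^i$ is then a monotone sequence plus a convergent one.

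Between consecutive transmissions of a coordinate, that coordinate of $U^i$ changes by at least $\tau_i$ in magnitude. All late changes must therefore have the same sign. This gives $\tau_iK_i(T)\le\|U^i_T\|_1+O(1)$, so the lower bound in (2) is attained. Theorem 3 follows.

**Key factor.** For $i\in I$, we have $\|w_i\|_1\ge\langle w_i,w\rangle/\|w\|_\infty\ge\alpha_{\min}/\|w\|_\infty$. Parts (b) and (d) of Theorem 1 then give
$$\frac{\alpha_{\min}}{\|w\|_\infty\,\tau_{\min}}\le\mathrm{Tr}\le\frac{\sqrt d\,\bar\alpha}{\tau_{\min}} .$$
Multiplying by $\mathrm{Err}\asymp\tau_{\max}$ proves Theorem 4. ∎
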